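Claude

*Autonomous unpublished manuscript*

Research Article

# The Fastest Rate of Strong Consistency of the Nearest Neighbor Density Estimator for Negatively Dependent Random Variables

Let the number of neighbors $k_n$ be, up to rounding, a smoothly varying function of $n$ with index in $(0,1)$, such as $n^\gamma$. We show that for every negatively dependent sequence with common density $f$, almost surely and at almost every point where $f>0$, the error of the nearest neighbor density estimator is infinitely often at least of order $k_n^{-1}\ln(\ln n+k_n/\sqrt n)$. We construct a negatively dependent sequence, adapted to $k_n$, that attains this order where $f$ is positive and smooth enough for the bias to be negligible. When the dependence is unrestricted, the corresponding order is $k_n^{-1}\ln\ln n$. For distinct observations the same results hold for Yu's estimator, if its error is measured over a window whose width is of order $k_n/n$.

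## 1. Introduction and Lemmas

Loftsgaarden and Quesenberry [1] proposed to estimate a density $f$ on $\mathbb R$ from observations $X_1,\dots,X_n$ by

$$\hat f_n(x)=\frac{k_n}{2nD_n(x)},\tag{1.1}$$

where $D_n(x)$ is the distance from $x$ to the $k_n$th closest observation. Yu [2] took $k_n=2m_n$ and used $m_n$ observations on each side of $x$:

$$f_n(x)=\frac{2m_n}{n\,(X_{(i+m_n)}-X_{(i-m_n+1)})}\quad\text{if } X_{(i)}\le x<X_{(i+1)},\quad m_n\le i\le n-m_n,\tag{1.2}$$

with $f_n(x)=0$ otherwise.

Rates for these estimators under negative dependence have been studied by several authors. Zeng and Wu [3] obtained almost sure rates arbitrarily close to $(\ln n/n)^{1/4}$ for (1.2) under a local Lipschitz condition. See Yang [4] for negatively associated samples, and Wang and Wu [5] for $m$-extended negatively dependent samples. These are upper bounds that must cover the least favorable member of a class. But negative dependence is also introduced on purpose to reduce error; see Gnewuch et al. [6]. We therefore ask how fast the convergence can be. For independent observations the random error is of order $k_n^{-1/2}$.

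The closest results come from the theory of irregularities of distribution. Following Schmidt [7], Halász [8] and Tijdeman and Wagner [9] showed that, for every sequence in $[0,1]$, the counting error of almost every fixed interval $[0,y)$ is infinitely often at least of order $\ln n$. De Bruijn and Erdős [10] asked how equal the sums of $k$ consecutive spacings on a circle can remain, for fixed $k$. Clément and Steinerberger [11] achieved a relative error $O(\ln k/k)$, and Korsky [12] recently proved that this order is optimal at the worst location.

These results suggest the answer $\ln k_n/k_n$. We show that at a fixed point, with $k_n$ growing like a power of $n$, the answer can be smaller. Under negative dependence it changes at $k_n\approx\sqrt n$, the threshold that also appears in the conditions of [3]. Our lower bound uses Korsky's idea of translating an interval at nearby times and averaging. Here it must be carried out on an arbitrary set of positive measure and for an arbitrary density. Our construction uses van der Corput's bit-reversal order and Owen's nested randomization [13].

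We write $|\cdot|$ for Lebesgue measure. The proofs rely on one definition and five lemmas.

**Definition 1.1** (see [14]). Random variables $X_1,\dots,X_n$ are negatively dependent (ND) if, for all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le\prod_iP(X_i\le x_i),\qquad P\Big(\bigcap_i\{X_i>x_i\}\Big)\le\prod_iP(X_i>x_i).\tag{1.3}$$

A sequence is ND if all its finite subfamilies are.

Call functions $g_i$ *admissible* if they are bounded, nonnegative and monotone in the same direction, and all but finitely many equal $1$. The next facts are standard.

**Lemma 1.2.** *(i) A family $\{X_i\}$ is ND if and only if $\mathbb E\prod g_i(X_i)\le\prod\mathbb Eg_i(X_i)$ for all admissible $g_i$.*

*(ii) (See [15].) A uniformly random permutation of a list of real numbers is ND.*

*(iii) If $\{X_n\}$ is ND with a common continuous distribution function $F$, then almost surely*

$$\sup_y\big|\#\{i\le n:X_i\le y\}-nF(y)\big|=O(\sqrt{n\ln n}).\tag{1.4}$$

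*Proof.* For (i), integrate (1.3) over the level sets of the $g_i$; the converse follows by taking indicators. By (i), the moment generating function of the count in (1.4) is at most its value under independence. Hence a deviation of size $u$ has probability at most $2e^{-2u^2/n}$ [16]. Apply this with $u=2\sqrt{n\ln n}$ at the quantiles of order $i/n$, and use the Borel–Cantelli lemma. □

Suppose that each index $i$ carries a set $V_i\subset\mathbb R$, either finite or a bounded interval. Let $\bar g(V)$ be the average of $g$ over $V$. A *split* selects $p$ indices carrying the same set, cuts that set into $p$ consecutive parts of equal size, and hands the parts to these indices in a fresh uniformly random order. The selection may depend on the past.

**Lemma 1.3.** *For admissible $g_i$, a split preserves the conditional expectation of each $\bar g_i(V_i)$ and does not increase that of $\prod\bar g_i(V_i)$.*

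*Proof.* The averages of a monotone function over consecutive parts are monotone. Apply Lemma 1.2(i) and (ii). □

The next lemma gives labels that satisfy (1.3) with room to spare, although the middle label occurs at a steady rate.

**Lemma 1.4.** *Let $1/\varepsilon\ge4$ and $T$ be powers of two, with $b=4\varepsilon^{-3}\le T/2$. Cut $T$ consecutive indices into consecutive groups of size $b$. Give the sign $\zeta=1$ to a uniformly random half of the groups and $\zeta=-1$ to the rest. In each group, independently given the signs, arrange in uniformly random order $\varepsilon b+\zeta$ labels $-1$, $(1-2\varepsilon)b$ labels $0$, and $\varepsilon b-\zeta$ labels $1$. Let $\sigma_i$ be the label of $i$.*

*If $E_1,\dots,E_s$ are events of the form $\{\sigma_i=-1\}$ or $\{\sigma_i\le0\}$, with distinct indices $i$, then*

$$P\Big(\bigcap_lE_l\Big)\le e^{-\mu\binom s2}\prod_lP(E_l),\qquad \mu=\frac1{2b^3T}.\tag{1.5}$$

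*Proof.* Consider a group containing $u\ge1$ of the indices. Let $c_0\le\dots\le c_{u-1}$ be $b$ times the probabilities of their events, so that $c_l\in\{\varepsilon b,(1-\varepsilon)b\}$. Given $\zeta$, these events all occur with probability

$$\prod_{l<u}\frac{(c_l+\zeta-l)_+}{b-l}\le e^{-\frac{\varepsilon}{2b}\binom u2}\prod_{l<u}\frac{c_l}b\,\prod_{l<u}\Big(1+\frac\zeta{c_l}\Big).$$

Here we used $\frac{c-l}{b-l}=\frac cb\big(1-\frac{l(b-c)}{c(b-l)}\big)$ with $c=c_l+\zeta\le(1-\varepsilon/2)b$. Write the last product as $w(1+\zeta v)$, with $w$ and $v$ free of $\zeta$. Then $1/b\le v\le1$, and

$$w\le\prod_{l<l'}\Big(1+\frac1{c_lc_{l'}}\Big)\le e^{\frac\varepsilon{4b}\binom u2}.$$

Suppose that $g$ of the $N=T/b$ groups are involved. Any $d$ given signs are all positive with probability at most $2^{-d}e^{-\binom d2/N}$. Since $1+\zeta v=(1-v)+2v\mathbf 1_{\{\zeta=1\}}$, we get

$$\mathbb E\prod_{a=1}^g(1+\zeta_av_a)\le\mathbb E\,e^{-\binom D2/N},$$

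where $D$ counts the successes in independent trials with success probabilities $v_a$.

For $g\ge2$ we use Hoeffding's averaging argument [16]. Put $\lambda=\binom g2/(N\lfloor g/2\rfloor)\le1$. Then $\binom D2/N$ is $\lambda$ times the average, over all families of $\lfloor g/2\rfloor$ disjoint pairs of trials, of the number of pairs with two successes. Jensen's inequality gives

$$\mathbb E\,e^{-\binom D2/N}\le\Big(1-\frac{1-e^{-\lambda}}{b^2}\Big)^{\lfloor g/2\rfloor}\le e^{-\binom g2/(2b^2N)}.$$

The final bound is trivial for $g\le1$. Now (1.5) follows from $\binom s2\le\sum_a\binom{u_a}2+b^2\binom g2$. □

**Lemma 1.5.** *Let $G\subset\mathbb R$ be bounded and of positive measure, and let $0<\varepsilon<1$. For infinitely many $j$ there is an interval $J$ of length $2^{-j}$ such that $|I\setminus G|\le\varepsilon|I|$ for every interval $I\subset J$ with $|I|\ge j^{-1/3}|J|$.*

*Proof.* Let $g_j$ be the average of $\mathbf 1_G$ on dyadic intervals of length $2^{-j}$, and put $p=\lfloor\frac12\log_2j\rfloor$. The increments of $g_j$ are orthogonal, and their squared norms have a finite sum. Averaging over $j\in[N,2N]$ shows that $\|g_{j+p}-g_j\|_2^2=O(\ln j/j)$ along an infinite set of $j$.

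Along this set, the dyadic intervals of length $2^{-j}$ on which $|g_{j+p}-g_j|$ somewhere exceeds $\varepsilon/4$ have total length $O(2^p\ln j/j)\to0$. Those on which $g_j>1-\varepsilon/4$ have total length tending to $|G|$. So there is one, $J$, on which $g_{j+p}\ge1-\varepsilon/2$. For $I\subset J$ we then have $|I\setminus G|\le\varepsilon|I|/2+2^{1-p}|J|$, which proves the claim. □

The last lemma is a version of Schmidt's theorem that allows exceptional times. Its proof follows the method of [7, 9].

**Lemma 1.6.** *Let finitely many points be inserted in $(0,1]$ at various times, and let $Q_\tau(u)$ be the number in $(0,u]$ at time $\tau$. Let $B\ge1$. Suppose that $|Q_\tau(u)-\tau u|\le B$ for all $u\in[0,1]$ and all $\tau$ in a set $S$ that fills at least half of an interval of length $L$. Then $B\ge c_1\ln L$ for $L\ge L_0$, where $c_1>0$ and $L_0$ are absolute constants.*

*Proof.* We may assume $B\le\sqrt L$. Divide the time interval into quarters $p$ times in succession, where $4^pB\le L<4^{p+1}B$. Mark one time of $S$ in each smallest interval that meets $S$. At least $4^p/2$ times are marked.

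For an interval $V$ of this hierarchy containing marked times, let $h_V^+(u)$ and $h_V^-(u)$ be the maximum and minimum of $Q_\tau(u)-\tau u$ over those times. Put $\Omega(V)=\int_0^1(h_V^+-h_V^-)\le2B$.

Let $V_1<V_2$ be nonadjacent quarters of $V$, both containing marked times, and put $g=h_{V_2}^+-h_{V_1}^+$. Then

$$\Omega(V)\ge\tfrac12\Big(\Omega(V_1)+\Omega(V_2)+\int_0^1|g|\Big).$$

The function $g$ jumps only at points inserted between the first and last marked times of $V$. There are at most $|V|+2B$ such points, and they cut $[0,1]$ into at most $4|V|$ pieces. On a piece of length $l$, the function $g$ is continuous and piecewise linear with slope at most $-|V|/4$. Its absolute integral there is at least $|V|l^2/16$. Thus $\int|g|\ge1/64$.

Among any three quarters, two are nonadjacent. So at most two quarters have $\Omega>\Omega(V)-1/128$, and none has $\Omega>\Omega(V)$. By induction, an interval $i$ levels above the smallest contains at most $3^i2^{128\Omega(V)}$ marked times. Hence $4^p/2\le3^p2^{256B}$, and the lemma follows. □

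## 2. Main Results

We assume that, for a positive continuously differentiable function $k$,

$$k_n=k(n)+O(1),\qquad \frac{tk'(t)}{k(t)}\longrightarrow\gamma\in(0,1)\quad\text{as }t\to\infty.\tag{2.1}$$

This covers $k_n=\lfloor n^\gamma(\ln n)^a\rfloor$ for every real $a$. Whenever (1.2) is considered, $k_n=2m_n$. Put

$$\Lambda_n=\ln\Big(\ln n+\frac{k_n}{\sqrt n}\Big),\qquad e_n(x)=\sup\Big\{|f_n(y)-f(x)|:|y-x|\le\frac{k_n}{nf(x)}\Big\}.\tag{2.2}$$

**Theorem 2.1.** *Assume (2.1). There is $c>0$, depending only on $\gamma$, with the following properties.*

*(a) For every sequence of real numbers $X_1,X_2,\dots$ and every density $f$, at almost every $x$ with $f(x)>0$,*

$$\limsup_{n\to\infty}\frac{k_n}{\ln\ln n}\,|\hat f_n(x)-f(x)|\ge cf(x).\tag{2.3}$$

*(b) If $\{X_n\}$ is ND with common density $f$, then with probability one, at almost every $x$ with $f(x)>0$,*

$$\limsup_{n\to\infty}\frac{k_n}{\Lambda_n}\,|\hat f_n(x)-f(x)|\ge cf(x).\tag{2.4}$$

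*If the observations are distinct, both statements also hold with $e_n(x)$ in place of $|\hat f_n(x)-f(x)|$.*

**Theorem 2.2.** *Assume (2.1). There is an ND sequence $\{U_n\}$ of almost surely distinct uniform variables on $(0,1)$, depending on $k$, with the following property. Let $f$ be a density with distribution function $F$, and let $X_n=F^{-1}(U_n)$, so that $\{X_n\}$ is ND with density $f$. Suppose that $f(x)>0$, that $0<F(x)<1$, and that for some $\beta>0$,*

$$f(x+y)+f(x-y)-2f(x)=O(|y|^\beta)\quad\text{as }y\to0.$$

*Then*

$$|\hat f_n(x)-f(x)|=O\Big(\frac{\Lambda_n}{k_n}+\Big(\frac{k_n}n\Big)^\beta\Big)\quad\text{a.s.}\tag{2.5}$$

*If moreover $f(x+y)-f(x)=O(|y|^\beta)$, the same bound holds for $e_n(x)$, and hence for $|f_n(x)-f(x)|$.*

*There is also a sequence of distinct uniform variables, not required to be ND, for which these bounds hold with $\ln\ln n$ in place of $\Lambda_n$.*

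**Remark 2.3.** The bias in (2.5) is negligible when $\gamma<\beta/(\beta+1)$. For (1.1), the two theorems therefore match for Lipschitz densities when $\gamma<1/2$, for twice differentiable densities when $\gamma<2/3$, and for the uniform density for every $\gamma$. In these cases, with $k_n=\lfloor n^\gamma\rfloor$, the fastest rates are:

| | $\gamma\le1/2$ | $\gamma>1/2$ |
|---|---|---|
| Arbitrary sequences | $n^{-\gamma}\ln\ln n$ | $n^{-\gamma}\ln\ln n$ |
| ND sequences | $n^{-\gamma}\ln\ln n$ | $n^{-\gamma}\ln n$ |

At a point where $f$ is positive and Lipschitz, the choice $k(t)=\sqrt{t\ln\ln t}$ gives an ND sample for which both estimators have error $O(\sqrt{\ln\ln n/n})$ almost surely.

**Remark 2.4.** For Yu's estimator, the lower bounds concern $e_n(x)$. We do not prove them for $|f_n(x)-f(x)|$ alone. Negative dependence enters Theorem 2.1(b) only through (1.4), so (2.4) holds for every sample with that property.

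*Proof of Theorem 2.1.* We fix a realization, which in case (b) satisfies (1.4). Let $\psi(t)=\ln\ln t$ in case (a), and $\psi(t)=\ln(\ln t+k(t)/\sqrt t)$ in case (b).

For real $t$, put $N_t(y)=\#\{i\le t:X_i\le y\}$. For $I=(y,y']$, put $N_t(I)=N_t(y')-N_t(y)$ and $I^w=(y-w,y'+w]$, where $w$ may be negative. Let $r(t)=k(t)/(2t)$. By (2.1), $k(t)=t^{\gamma+o(1)}$, and for large $T$,

$$r(t)\asymp r(T),\qquad -r'(t)\asymp r(T)/T\qquad(T\le t\le5T).\tag{2.6}$$

Once $T$ is large, the constants $C$ below depend only on $\gamma$.

*Step 1: reduction to counts.* Suppose that the conclusion fails for some $c\le1$. Then there is a bounded set $G\subset\{f>0\}$ of positive measure on which the error is at most $cf(x)\psi(n)/k_n$ for all $n\ge n_0$. After shrinking $G$ and rescaling the line, $\varphi=1/f$ takes values in $[1,2]$ on $G$.

For large $T$, put $A=3c\psi(T)$ and $a=A/T$. We claim that for $x\in G$, $t\in[T,5T]$ and $\rho=\varphi(x)r(t)$,

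$$N_t(x+\rho-a)-N_t(x-\rho+a)\le\nu_t\le N_t(x+\rho+a)-N_t(x-\rho-a),\tag{2.7}$$

where $\nu_t=k(t)+O(1)$ does not depend on $x$. We also claim that for sufficiently close $x,x'\in G$,

$$|\varphi(x)-\varphi(x')|\le|x-x'|^{\gamma/2}.\tag{2.8}$$

Let $n=\lfloor t\rfloor$. For (1.1) we have $|D_n(x)-\rho|<a$, which gives (2.7) with $\nu_t=k_n$. The function $D_n$ is 1-Lipschitz. Taking $t=T=1/|x-x'|$, we get $|\varphi(x)-\varphi(x')|r(T)\le(1+2A)/T$, and (2.8) follows.

For (1.2), the spacing used at any $y$ with $|y-x|\le\rho+a$ differs from $2\rho$ by less than $2a$. We take $\nu_t=2m_n-1$. If the smaller interval in (2.7) held $2m_n$ points, the spacing used at the $m_n$th of them would be too short. If the larger held at most $2m_n-2$ points, the spacing used at a median position would cover it and be too long. Finally, for $n=\lfloor1/|x-x'|\rfloor$, the value $f_n(x')$ is within $\psi(n)/k_n$ of both $f(x)$ and $f(x')$. This gives (2.8).

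*Step 2: choice of scale.* Let $\varepsilon<1/2$ be a small constant depending on $\gamma$, to be fixed in Step 5. Take a large $j$ and an interval $J$ from Lemma 1.5. Put $K_0=\lfloor j^{1/20}\rfloor$, define $T$ by $100K_0r(T)=|J|$, and write $r=r(T)$. Then $\ln K_0\sim\frac1{20}\ln\ln T$.

Center $J$ at the origin and divide all lengths by one value of $\varphi$ on $G\cap J$. Then (2.7) still holds, and $J\supset[-25K_0r,25K_0r]$. With $\alpha=\gamma(1-\gamma)/4$, (2.8) and Lemma 1.5 give

$$|\varphi-1|\le T^{-\alpha}\ \text{ on }G\cap J,\qquad |I\setminus G|\le\varepsilon|I|\ \text{ if }I\subset J,\ |I|\ge rK_0^{-4}.\tag{2.9}$$

*Step 3: uniformity on long intervals.* We find $K\le T^\alpha$, with $\ln K\ge\psi(T)/C$, such that

$$\big|N_t(I)-t|I|\big|\le\frac{CrT}K\qquad(I\subset[-10r,10r],\ T\le t\le4T).\tag{2.10}$$

First take $K=K_0$, and put $w=r/K^3$. Every point of $J$ is within $rK^{-4}$ of $G\cap J$. By (2.7) and (2.9), for $|y|\le24Kr$ and $s\in[T,5T]$,

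$$N_s(y+2r(s)-w)\le N_s(y)+\nu_s\le N_s(y+2r(s)+w).\tag{2.11}$$

Let $I\subset[-21r,21r]$ have length $r/K$, and put $I'=I^{Kw}$. Then $|I'|=(1+2/K)|I|$. Iterating (2.11) $K$ times gives $N_s(I)\le N_s(I'+2Kr(s))$.

Define $t'>t$ and $d$ by

$$d=2K(r(t)-r(t'))=2r(t')-w-|I'|.$$

By (2.6), $t'=t(1+O(1/K))$ and $d=2r(t)(1+O(1/K))$. As $s$ runs through $[t,t']$, we obtain $N_t(I)\le N_{t'}(I'+v)$ for all $v$ in an interval of length $d$. By (2.11), these translates together hold at most $\nu_{t'}$ points. Averaging in $v$ yields

$$N_t(I)\le|I'|\,\nu_{t'}/d=t|I|\,(1+O(1/K)).$$

Covering by such intervals proves the upper bound in (2.10), even on $[-20r,20r]$. For the lower bound, extend $I$ to a union $W$ of a bounded number of adjacent intervals of length $2r(t)+w$. By (2.11), $N_t(W)\ge t|W|-CrT/K$. Now subtract the upper bound for $W\setminus I$.

This suffices in case (a), and in case (b) when $k(T)\le\sqrt T\ln^2T$. In the remaining case take

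$$K=\min\{(k(T)/\sqrt T)^{1/2},\,T^\alpha\}.$$

Then $\ln K\ge\psi(T)/C$ and $\sqrt{\ln T/T}=o(r/K)$. Let $x\in G\cap J$ and $r(4T)\le\rho\le r(2T)$. Apply (1.4) and (2.7) at the times $s$ with $\varphi(x)r(s)=\rho\pm a$. This gives

$$F(x+\rho)-F(x-\rho)=2\rho+O(r/K).$$

Let $y<y'$ lie in $[-10r,10r]$, with $y'-y\le r(2T)-r(4T)$. By (2.9), there is $z$ such that $(y,z]$ and $(y',z]$ both have their centers in $G$ and their radii in $[r(4T),r(2T)]$. Subtraction gives $F(y')-F(y)=y'-y+O(r/K)$. Adding a bounded number of such relations and using (1.4) proves (2.10).

*Step 4: comparison of the two ends of a window.* Put $L=\sqrt K$, $h=r/L$ and $\ell=L/T$. Then $1/T\le a=o(\ell)$, and both $\ell$ and $r/K$ are $o(h)$.

Let $t\in[2T,3T]$, and let $V$ be an interval of length at least $h$ with $I+V\subset[-10r,10r]$. For times $s(v)=t(1+O(1/L))$,

$$\frac1{|V|}\int_VN_{s(v)}(I+v)\,dv=t|I|\,(1+O(1/L)).\tag{2.12}$$

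Indeed, by monotonicity in time it is enough to treat a constant $s$. The integral then equals $\int_IN_s(y+V)\,dy$, and (2.10) applies.

Take $x,x'\in G\cap[-5r,5r]$ with $|x-x'|\le2\ell$ and $\varphi(x')\ge\varphi(x)$. Let $s$ run through an interval $[2T,t']$ on which $\rho=\varphi(x)r(s)$ covers a length $h$. Put $g=(\varphi(x')-\varphi(x))r(t')$. By (2.7),

$$[N_s(x'+\rho+g-a)-N_s(x+\rho+a)]+[N_s(x-\rho-a)-N_s(x'-\rho-g+a)]\le0.$$

The brackets are signed counts of intervals with signed lengths $g-2a\pm(x'-x)$. Averaging in $\rho$ by (2.12) gives $g-2a\le C(g+a+\ell)/L$. Since $\ell/L\le a$, we obtain $g\le Ca$.

Consequently (2.7) holds at $x$ and $x'$ with a common radius, once $a$ is replaced by some $b=Ca$. Subtracting these inequalities gives the following. Let $I\subset[-5r,5r]$ have length in $[2b,2\ell]$ and both endpoints in $G$. Let $x$ be its left endpoint, let $s\in[T,5T]$, and put $\rho=\varphi(x)r(s)$. Then

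$$N_s(I^{-b}-\rho)\le N_s(I^b+\rho),\qquad N_s(I^{-b}+\rho)\le N_s(I^b-\rho).\tag{2.13}$$

*Step 5: uniformity on short intervals.* Call $t\in[2T,3T]$ *good* if $[r(t)-3h,r(t)+3h]\setminus G$ has measure less than $h/4$. By (2.9), Fubini's theorem and Markov's inequality, the values $r(t)$ at the other times have measure at most $C\varepsilon r$. By (2.6), we can fix $\varepsilon$ so that at least half of $[2T,3T]$ is good.

Let $t$ be good, $I\subset(0,\ell]$ and $v\in[h,2h]$. There is $\rho\in[r(t)-2h,r(t)-h]$ for which the four endpoints of $I^b+\rho$ and $I^{3b}+\rho+v$ lie in $G$. This is because each endpoint excludes a set of measure less than $h/4$.

Apply (2.13) to these two intervals with radii $\rho$ and $\rho-v$. Since $|\varphi-1|r=o(h)$, the corresponding times satisfy $t\le s_1\le s_2\le t_+=t(1+C/L)$. Hence

$$N_t(I)\le N_{s_1}(I)\le N_{s_1}(I^{2b}+2\rho)\le N_{s_2}(I^{2b}+2\rho)\le N_{t_+}(I^{4b}+2v).$$

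Averaging in $v$ by (2.12) gives $N_t(I)\le t|I|+CA$.

The reverse bound is trivial if $|I|\le8b$. Otherwise choose $\rho\in[r(t)+h,r(t)+2h]$ so that $I^{-b}+\rho$ and $I^{-3b}+\rho-v$ have their endpoints in $G$. Use the radii $\rho$ and $\rho+v$. The times now satisfy $t\ge s_1\ge s_2\ge t_-=t(1-C/L)$, and (2.13) gives $N_t(I)\ge N_{t_-}(I^{-4b}-2v)$. Averaging again, we conclude that for every good $t$,

$$|N_t((0,y])-ty|\le CA\qquad(0\le y\le\ell).\tag{2.14}$$

Apply Lemma 1.6 with $u=y/\ell$ and $\tau=t\ell\in[2L,3L]$. It gives $CA\ge c_1\ln L$. Therefore $3c\psi(T)=A\ge\psi(T)/C$, which is false if $c$ is small enough in terms of $\gamma$. □

*Proof of Theorem 2.2.* For each $T=2^j$ we construct a random permutation $Z_{T+1},\dots,Z_{2T}$ of the *sites* $0,\dots,T-1$. The site $Z_n$ will give the first $j$ binary digits of $U_n$. Different $j$ are independent. For small $j$ we use a uniformly random permutation, so assume that $j$ is large.

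Put $\kappa=k(T)$ and $H(t)=Tk(t)/t$, the length of the window measured in sites. On $[T,2T]$ we have $\kappa/2\le H\le\kappa$ and $-\kappa/T\le H'\le0$. Let

$$q=\lceil j^6\kappa/\sqrt T\rceil,\tag{2.15}$$

and let $1/\varepsilon$, $M$ and $R$ be the least powers of two not below $j$, $j^2\kappa$ and $j^3q$, respectively. Then $\ln R=O(\Lambda_T)$. Since $0<\gamma<1$, the number $R^2$ divides $M$, the number $M$ divides $\varepsilon T$, and $R=o(\kappa)$.

We use the following observation twice. Suppose that a set of $p$ elements of $\{0,\dots,R-1\}$ has its proportional share of every dyadic block, to within $1$. Then it has its share of every interval to within $O(\ln R)$, because an interval is a union of $O(\ln R)$ dyadic blocks.

*Step 1: a pattern that follows the window.* We construct sets

$$\emptyset=S_0\subset S_1\subset\dots\subset S_{M/R}=\{0,\dots,M-1\},\qquad\#S_s=sR.$$

With $t_s=T(1+sR/M)$, they will satisfy

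$$\#(S_s\cap I)=\frac{sR}M|I|+O(\ln R)\quad\text{if }I\subset[0,M-4\kappa],\ \big||I|-H(t_s)\big|\le R,\tag{2.16}$$

$$\#\big((S_{s+1}\setminus S_s)\cap I\big)=\frac RM|I|+O(j)\quad\text{for every interval }I\subset[0,M].\tag{2.17}$$

We fill the residue classes modulo $R$ one after another, in bit-reversal order. By the observation above, the first $p$ classes contribute $p|I|/R+O(\ln R)$ points to any interval $I$. Identify the next class with $\{0,\dots,M'-1\}$, where $M'=M/R$. We fill it as $\theta$ runs from $0$ to $1$, corresponding to the times $t=T(1+(p+\theta)/R)$.

Put $\lambda=\kappa/(qR)$ and $l(\theta)=H(t)/(qR)$. Let $n_1$ be the largest integer with $n_1l(0)\le M'-\kappa/R$. Cut $[0,M']$ into $n_1$ pieces of length $l(\theta)$, followed by $q$ pieces of equal length. The division points $z_i(\theta)$ satisfy

$$|z_i'|\le2M'/R\le4\lambda/j.$$

All pieces have lengths in $[\lambda/2,3\lambda]$, and the last $q$ have total length at most $3\kappa/R$.

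Let $E_\theta$ be the union of the middle parts of the pieces, each part having $\theta$ times the length of its piece. The endpoints of these parts move outward at speed at least $\lambda/4-4\lambda/j\ge\lambda/5$. Restrict $\theta$ to multiples of $\Delta=R^2/M$. Since $j/2\le\lambda\Delta\le2j$, the set $E_{\theta+\Delta}$ contains the 1-neighborhood of $E_\theta$.

Put $\Phi_\theta(y)=|E_\theta\cap[0,y]|$, and select $i$ if $\lfloor\Phi_\theta(i+1)\rfloor>\lfloor\Phi_\theta(i)\rfloor$. Exactly $\theta M'$ elements are selected, and their number in any interval is within $O(1)$ of the measure of $E_\theta$ there. If $i$ is selected at $\theta$, then $[i,i+1]\subset E_{\theta+\Delta}$, so $i$ remains selected. The completed classes and the selected elements form $S_s$, where $sR=(p+\theta)M'$.

On $[0,z_{n_1}]$ the set $E_\theta$ has period $l(\theta)$, and $H(t)/R$ is exactly $q$ periods. This proves (2.16). With $\theta'=\theta+\Delta$ and $y=z_i(\theta')$, we have

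$$\Phi_{\theta'}(y)-\Phi_\theta(y)=\theta'z_i(\theta')-\theta z_i(\theta)=\Delta y+O(\lambda\Delta).$$

The left side is nondecreasing in $y$, so the final estimate holds for all $y$. This proves (2.17).

*Step 2: ordering the middle sites.* Divide the sites into a left zone $[0,\varepsilon T)$, a middle zone, and a right zone $[(1-\varepsilon)T,T)$. The middle zone consists of $L=(1-2\varepsilon)T/M$ cells of $M$ sites.

Choose $\omega$ uniformly modulo $M$. Round $s$ consists of the middle sites in $\omega+(S_{s+1}\setminus S_s)+M\mathbb Z$. It has $R$ sites in each cell. We list the rounds in succession, and order each one independently by splits.

Initially, each of the $LR$ positions of a round carries the whole round. Each consecutive run of $L$ positions splits it among the $L$ cells. Then, repeatedly, the positions carrying the same set are paired consecutively, and each pair splits that set in two. We stop at singletons.

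By Lemma 1.3, the resulting list is ND given $\omega$, and each entry is then uniform on its round. Without conditioning, each entry is uniform on the middle zone. By (2.17), its conditional and unconditional distribution functions differ by at most

$$\eta=O\Big(\frac j{LR}\Big)=O\Big(\frac\kappa{qT}\Big)=O(j^{-6}T^{-1/2}).\tag{2.18}$$

Suppose that $s$ rounds and $v$ further runs are complete. Each cell has been visited $v$ or $v+1$ times in the current round. By the consecutive pairing, these visits give each dyadic block of the cell's $R$ current sites its share to within $1$. Thus an interval $I$ in the middle zone, of length at most $M$, has received the fraction $v/R$ of its sites from the current round, up to an error $O(\ln R)$.

*Step 3: adding the outer sites.* Label the indices $T+1,\dots,2T$ as in Lemma 1.4, independently of Step 2. The indices labeled $0$ receive the middle list in order. Exactly $\varepsilon T$ indices are labeled $-1$, and they receive an independent uniformly random permutation of the left zone. Those labeled $1$ receive the right zone in the same way. Each $Z_n$ is then uniform on all the sites.

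At time $n$, the number of middle sites used is $(1-2\varepsilon)(n-T)+O(b)$, where $b=4\varepsilon^{-3}\le L$. In the notation of Step 2, this gives $sR+v=(n-T)M/T+O(1)$. In particular, $H(t_s)$ and $H(t_{s+1})$ are within $O(R/j^2)$ of $H(n)$. By (2.16),

$$\#\{T<i\le n:Z_i\in I\}=\frac{n-T}T|I|+O(\ln R)\tag{2.19}$$

for every interval $I$ in the middle zone that avoids $\omega+[-4\kappa,0]+M\mathbb Z$ and satisfies $\big||I|-H(n)\big|\le R/2$.

*Step 4: the permutation is ND.* Fix integers $1\le c_i\le T$. Let $g_i(\sigma)$ be the fraction of zone $\sigma$ lying below $c_i$, so that $\mathbb Eg_i(\sigma_i)=c_i/T$. Let $\mathcal I$ be the set of indices with $\varepsilon T<c_i<(1-\varepsilon)T$, and put $s=\#\mathcal I$.

Given the labels and $\omega$, the three lists are independent and ND. Hence

$$P(Z_i<c_i\text{ for all }i\mid\sigma,\omega)\le\prod_i\big(g_i(\sigma_i)+\delta_i\big),$$

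where $\delta_i=0$ for $i\notin\mathcal I$, $|\delta_i|\le\eta$, and $\mathbb E(\delta_i\mid\sigma)=0$. On expanding the product, the terms with exactly one $\delta_i$ have mean zero. Thus

$$P(Z_i<c_i\text{ for all }i)\le\sum_{B\subset\mathcal I,\ \#B\ne1}\eta^{\#B}\,\mathbb E\prod_{i\notin B}g_i(\sigma_i).$$

Each $g_i$ is a nonnegative combination of $\mathbf 1_{\{\sigma=-1\}}$, $\mathbf 1_{\{\sigma\le0\}}$ and $1$. For $i\in\mathcal I$ the constant term is absent, and $c_i/T\ge\varepsilon$. Lemma 1.4 therefore bounds the ratio of the last probability to $\prod(c_i/T)$ by

$$\sum_{d\ne1}\binom sd\Big(\frac\eta\varepsilon\Big)^de^{-\mu\binom{s-d}2}\le e^{-\mu\binom s2}\sum_{d\ne1}\binom sd\xi^d,\qquad\xi=\frac{e\eta}\varepsilon.\tag{2.20}$$

Here we used $\binom s2-\binom{s-d}2\le sd$ and $\mu s\le1$.

For $s\le1$ the right side equals $1$. For $s\ge2$, the inequality $e^z-z\le e^{z^2}$ bounds it by $\exp(s^2\xi^2-\mu s^2/4)$. This is at most $1$, because $\xi^2=O(j^{-10}/T)$ by (2.18), while $\mu\asymp j^{-9}/T$. We have proved the first inequality in (1.3). The second follows by exchanging left and right.

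*Step 5: the infinite sequence.* Attach $[0,1]$ to the index $1$. For $T<n\le2T$, attach $[Z_n/T,(Z_n+1)/T]$ to the index $n$. Now proceed through $j=0,1,2,\dots$. By induction, at stage $j$ each dyadic interval of length $2^{-j}$ is carried by exactly two indices $n\le2^{j+1}$. Split it between them. Let $U_n$ be the point to which the intervals of $n$ shrink.

For admissible $g_n$, Step 4 and the independence of the permutations show that initially $\mathbb E\prod\bar g_n(V_n)\le\prod\int_0^1g_n$. By Lemma 1.3 and bounded convergence, the $U_n$ are uniform and ND. Almost surely, for every $T=2^j$, the points $U_1,\dots,U_T$ occupy different open dyadic intervals of length $1/T$. So they are distinct, and they contribute $T|I|+O(1)$ points to any interval $I\subset[0,1]$.

*Step 6: the estimators.* Put $u=F(x)\in(0,1)$. For large $j$, the interval $[Tu-5\kappa,Tu+5\kappa]$ lies in the middle zone. It meets $\omega+[-4\kappa,0]+M\mathbb Z$ with probability $O(j^{-2})$. By the Borel–Cantelli lemma and (2.19), almost surely, for all large $j$ and $T<n\le2T$,

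$$\big|\#\{i\le n:U_i\in I\}-n|I|\big|\le C\ln R\tag{2.21}$$

for all intervals $I\subset[u-4k_n/n,u+4k_n/n]$ with $\big|n|I|-k_n\big|\le R/4$.

Let $V$ be the closed interval used in (1.1) at $x$. Under the stronger smoothness condition, $V$ may also be the interval used in (1.2) at a point $y$ from (2.2). The latter exists for large $n$ because $0<u<1$.

The interval $F(V)$ contains at least $k_n$ of $U_1,\dots,U_n$, its interior contains at most $k_n$, and it comes within $2k_n/n$ of $u$. Compare it with intervals of length $(k_n\pm2C\ln R)/n$. By (2.21),

$$\int_Vf=\frac{k_n+O(\Lambda_n)}n.$$

The smoothness condition now shows that $V$ lies within $O(k_n/n)$ of $x$, and that

$$\int_Vf=|V|\big(f(x)+O((k_n/n)^\beta)\big).$$

Both estimators equal $k_n/(n|V|)$. This proves (2.5) and the bound for $e_n(x)$.

For the last assertion, take $q=1$ instead of (2.15). The size of $q$ was needed only in (2.18) and Step 4, to prove negative dependence. The rest of the proof is unchanged, and now $\ln R=O(\ln j)=O(\ln\ln n)$. □
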